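\documentclass{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\maxcut}{maxcut}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}

\title{Approximate Graph Reconstruction from Subgraph Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trace of an $n$-vertex graph is the unlabeled subgraph that remains when each vertex is kept independently with a fixed, known probability $q\in(0,1)$. We ask how many traces are needed to recover an arbitrary graph up to $\Delta$ edge insertions and deletions. For $n\le\Delta\le cn^{3/2}$, where $c>0$ depends on $q$, the answer is $\exp(\tilde\Theta(n^3/\Delta^2))$, and for smaller $\Delta$ it is $\exp(\Theta(n))$. The lower bound applies even to estimating the size of a maximum cut. For fixed $\varepsilon>0$ and $n^{3/2+\varepsilon}\le\Delta\le cn^2$, the answer is $n^{2+o(1)}/\Delta$. The main upper bound compares two graphs through histograms of vertex neighborhoods at many scales, and removes most of the deletion noise from these histograms without aligning different traces. All bounds concern the number of traces; the decoders use exhaustive search.
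\end{abstract}

\tableofcontents

\section{Introduction}

The reconstruction conjecture of Kelly and Ulam asks whether a graph is determined by its vertex-deleted subgraphs; see \cite{BH} for a survey. Trace reconstruction is a statistical relative of this question, in which a string is to be recovered from independent random subsequences. Quasipolynomially many subsequences are now known to suffice for every string \cite{BVW}.

McGregor and Sengupta \cite{MS22,MS24} introduced the corresponding problem for graphs, where a trace is a random induced subgraph. They showed that, for constant retention probability, $O(\log n)$ traces determine a random graph, while some graphs need $\exp(\Omega(n))$ traces. The standard hard pair is a long cycle and two cycles of half the length. These graphs differ by only four edge edits, so the example says little about how much of a graph can be learned.

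Gandikota, Grootveld and Yang \cite{GGY} showed that some information about an arbitrary graph is cheaper than the graph itself. They recover the number of edges from $O(n^3)$ traces. They also recover the degree sequence from $\exp(\tilde O(n^{1/3}))$ traces, by viewing observed degrees as samples from a binomial mixture. Among their open problems is approximate trace reconstruction for unlabeled graphs.

In this work we address that problem for edit distance. For graphs $G,H$ of the same order, let $\dist(G,H)$ be the least number of edge insertions and deletions that make $G$ isomorphic to $H$. Let $m^*(n,\Delta)$ be the least number of traces from which some algorithm, for every $n$-vertex graph $G$, outputs a graph $\widehat G$ with $\dist(G,\widehat G)\le\Delta$ with probability at least $2/3$.

\subsection{Our Results}

Throughout, the retention probability $q\in(0,1)$ is fixed and known, $n$ is known and sufficiently large, and constants may depend on $q$. Our main result determines $\log m^*$, up to a polylogarithmic factor, for all errors below a constant multiple of $n^{3/2}$.

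\begin{theorem}\label{thm:main}
There are $c,C>0$ such that, for $0<\Delta\le cn^{3/2}$ and $\kappa=\min\{n,n^3/\Delta^2\}$,
\[
\exp(c\kappa)\le m^*(n,\Delta)\le\exp(C\kappa\log^{14}n).
\]
The same bounds hold for estimating the size of a maximum cut within additive error $\Delta$.
\end{theorem}

Slightly above $n^{3/2}$, far fewer traces are needed.

\begin{theorem}\label{thm:poly}
There are $c,C>0$ such that, for $\omega=\exp(C(\log\log n)^2)$ and $\omega n^{3/2}\le\Delta\le cn^2$,
\[
c\,n^2/\Delta\le m^*(n,\Delta)\le\omega\,n^2/\Delta .
\]
\end{theorem}

Among $O(q^{-n})$ traces, one is likely to be the whole graph. For fixed $\alpha$ we therefore obtain
\[
m^*(n,n^\alpha)=
\begin{cases}
n^{2-\alpha+o(1)}, & 3/2<\alpha<2,\\
\exp\big(n^{3-2\alpha+o(1)}\big), & 1<\alpha<3/2,\\
\exp(\Theta(n)), & 0\le\alpha\le1.
\end{cases}
\]
In particular, allowing a linear number of wrong edges does not remove the exponential lower bound of \cite{MS22}. Allowing $n^{1+\varepsilon}$ wrong edges does.

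\paragraph{Upper Bounds}
We classify vertices by their adjacency to a short list of \emph{anchor} vertices. Fischer and Matsliah \cite{FM} used this device to test isomorphism, and Chakraborty, Ghosh, Mishra and Sen \cite{CGMS} related tolerant isomorphism testing to the earth mover's distance. Those works concern errors of order $n^2$. We use anchor lists of all dyadic lengths, and show that edit distance is controlled by a weighted sum of the distances between the resulting histograms.

A single trace shows a noisy copy of each histogram, and this noise accounts for the threshold $n^{3/2}$. It cannot be averaged out directly, because different traces do not come with common anchors. Instead we show that if two trace distributions are extremely close, then they remain close after an accurate sketch of every coarse histogram is attached to the observation. The sketch is a quantized form of random Fourier features \cite{RR,RL}. We access its probabilities through a three-circles argument of the kind Moitra and Saks \cite{MoS} used for lossy population recovery. Hypotheses are selected by standard pairwise comparisons \cite{DL}.

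\paragraph{Lower Bounds}
For Theorem~\ref{thm:main} we encode a random system of parity equations in a graph, following Cai, F\"urer and Immerman \cite{CFI} and O'Donnell, Wright, Wu and Zhou \cite{OWWZ}. In our version the right-hand sides appear only as differences in class sizes that are smaller than the deletion noise. For Theorem~\ref{thm:poly} we hide independent bits in the sizes of classes of twins.

\medskip
Section~\ref{sec:prelim} relates histograms to edit distance. Section~\ref{sec:above} treats errors above $n^{3/2}$. Section~\ref{sec:below}, which does not depend on Section~\ref{sec:above}, proves Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Graphs are finite and simple, and $\log$ is the natural logarithm. The letters $c,C$ denote positive constants that may change from line to line. As in \cite{GGY}, we put $p=1-q$ and write $\Phi_p(G)$ for a trace of $G$. We observe the whole unlabeled subgraph, not only its degrees. Total variation distance is denoted by $\TV$.

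The \emph{affinity} of two distributions is $\sum_a\sqrt{P(a)P'(a)}$. It is multiplicative over independent coordinates and is at most $1-\TV(P,P')^2/2$. It also bounds the probability under $P$ that $P'(a)\ge P(a)$.

In this section $G$ and $H$ are $n$-vertex graphs with vertex sets $V,V'$ and adjacency matrices $A,A'$.

\subsection{Anchors and Types}

Let $S=(s_1,\dots,s_d)$ be a sequence in $V$, with repetitions allowed. The \emph{$S$-type} of $v\in V$ is $(A(v,s_i))_{i\le d}$. The \emph{histogram} $x(G,S)$ records the number of vertices of each type in $\{0,1\}^d$, so its entries sum to $n$. We write $S_j$ for the first $2^j$ entries of $S$, and call the $S_j$-type the type at \emph{level} $j$. Put
\[
k_j=2^j\log n,\qquad D_j=\frac{6n\log n}{2^j}.
\]

A sequence $S'$ of length $2^L\le n$ in $V'$ is \emph{separating} if, for every $0\le j\le L$, any two vertices of $H$ with the same $S'_j$-type have neighborhoods that differ in at most $D_j$ places. Independent uniform vertices form a separating sequence with probability $1-o(1)$, since $2^j$ of them miss a given set of more than $D_j$ vertices with probability at most $n^{-6}$.

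\subsection{Typical Vertex Sets}

Let $1\le2^j\le2n$. Each pair $(S,S')\in V^{2^j}\times (V')^{2^j}$ defines three \emph{test sets of level $j$} in $G$:
\begin{itemize}
\item the \emph{missing set}, consisting of the vertices whose $S$-type is not the $S'$-type of any vertex of $H$;
\item the vertices whose type $\tau$ satisfies $x(G,S)_\tau>x(H,S')_\tau$;
\item the vertices whose type $\tau$ satisfies $x(G,S)_\tau<x(H,S')_\tau$.
\end{itemize}
The symmetric difference of any two neighborhoods is also a test set of level $0$. There are at most $4e^{2k_j}$ test sets of level $j$. Test sets in $H$ are defined by exchanging the two graphs.

Let $r\ge\log n$ and put $t_j=k_j+r$. A set $U\subseteq V$ of density $\theta=|U|/n$ is \emph{$r$-typical} for the pair $(G,H)$ if $\theta\ge q/8$ and every test set $B$ of every level $j$ satisfies
\begin{equation}\label{eq:typical}
\big||B\cap U|-\theta|B|\big|\le4\sqrt{|B|t_j}+4t_j .
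\end{equation}
For such a set and a suitable constant $C_0$,
\begin{equation}\label{eq:hit}
|B|\ge C_0t_j\ \Longrightarrow\ |B\cap U|\ge\theta|B|/2,
\qquad\text{and hence}\qquad |B|\le C(|B\cap U|+t_j).
\end{equation}

\begin{lemma}\label{lem:typical}
If $U$ is uniformly distributed given its size, then \eqref{eq:typical} holds for all test sets with probability at least $1-e^{-4r}$.
\end{lemma}

\begin{proof}
Bernstein's inequality is valid for sampling without replacement \cite{Hoe}. It bounds the failure probability for one set of level $j$ by $2e^{-4t_j}$. Finally, $\sum_j8e^{2k_j-4t_j}\le e^{-4r}$.
\end{proof}

Given sequences $S,S'$ of length $2^L\le n$ and a bijection $\sigma:V\to V'$, write
\begin{align*}
e_j&=\|x(G,S_j)-x(H,S'_j)\|_1,\\
M_j&=\{v\in V:\text{the $S_j$-type of $v$ differs from the $S'_j$-type of $\sigma v$}\}.
\end{align*}
Note that $M_0\subseteq M_1\subseteq\dots\subseteq M_L$.

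\begin{lemma}\label{lem:extend}
Let $\varphi:U\to U'$ be a bijection between subsets of $V$ and $V'$. Let $b_j$ be the number of $u\in U$ whose $S_j$-type differs from the $S'_j$-type of $\varphi u$.
\begin{enumerate}
\item[(a)] The map $\varphi$ extends to a bijection $\sigma:V\to V'$ with $|M_j|\le e_j+2b_j$ for all $j\le L$.
\item[(b)] If $U$ and $U'$ are $r$-typical, then $e_j\le C(\sqrt{nt_j}+b_j)$ for all $j\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j=L,L-1,\dots,0$ in turn, pair unmatched vertices of $V\setminus U$ and $V'\setminus U'$ with equal level-$j$ types for as long as possible. Pair the rest arbitrarily. All pairs formed by the end of stage $j$ agree at level $j$. So the number of vertices of $V\setminus U$ left after that stage is half the $\ell_1$ distance between the level-$j$ histograms of $V\setminus U$ and $V'\setminus U'$. This number is at most $e_j/2+b_j$, and $U$ contributes $b_j$ further vertices to $M_j$.

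(b) Let $B\subseteq V$ and $B'\subseteq V'$ consist of the vertices whose level-$j$ type is more frequent in $G$ than in $H$. Both are test sets. We have $e_j=2(|B|-|B'|)$ and $|B\cap U|-|B'\cap U'|\le b_j$. If $t_j\le n$, apply \eqref{eq:typical} to both sets. Otherwise use $e_j\le2n$.
\end{proof}

\subsection{From Types to Edit Distance}

Equal types say nothing directly about edges between non-anchor vertices. The next proposition shows that agreement on one typical set is enough to control those edges. For a bijection $\sigma:V\to V'$ and sets $X,Y\subseteq V$, put
\[
\rho_X(v,v')=|\{w\in X:A(v,w)\ne A'(v',\sigma w)\}|,\qquad
\err(Y,X)=\sum_{v\in Y}\rho_X(v,\sigma v).
\]
Then $\err(X,Y)=\err(Y,X)$ and $\dist(G,H)\le\err(V,V)$.

\begin{proposition}\label{prop:align}
Let $U\subseteq W\subseteq V$, where $U$ is $r$-typical, and let $S'$ be separating. Put
\[
\Lambda=nD_L+\sum_{j=0}^LD_j\big(|M_j\cap W|+t_j\big).
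\]
Then
\[
\err(W,W)+\sum_{v\in V}\min_{v'\in V'}\rho_W(v,v')\le C\big(\Lambda\log^2n+\err(U,U)\log^4n\big).
\]
\end{proposition}

\begin{proof}
We show that, for $X=U$ and for $X=W$,
\begin{equation}\label{eq:step}
\err(W,X)+\sum_{v\in V}\min_{v'}\rho_X(v,v')\le C\big(\Lambda+\err(U,X)\log^2n\big).
\end{equation}
The case $X=U$ bounds $\err(W,U)=\err(U,W)$. Substituting this into the case $X=W$ proves the proposition.

Fix $j\le L$, and let $Z$ consist of $2^j$ independent uniform elements of $X$. Say that $v\in V$ and $v'\in V'$ \emph{agree} if the $Z$-type of $v$ equals the $\sigma(Z)$-type of $v'$. With probability at least $1-n^{-4}$, every agreeing pair has $\rho_X(v,v')\le D_j$. The expected number of $u\in U$ that do not agree with $\sigma u$ is at most $2^j\err(U,X)/|X|$. Fix a sequence $Z$ that has the first property and for which this number is at most twice that bound.

Let $B_j$ be the missing set of the concatenated sequences $(S_jZ,\,S'_j\sigma(Z))$. It is a test set of level $j+1$. A vertex $u\in B_j\cap U$ either lies in $M_j$ or does not agree with $\sigma u$. Since $|X|\ge qn/8$, \eqref{eq:hit} gives
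\[
|B_j|\le C\big(|M_j\cap W|+2^j\err(U,X)/n+t_j\big).
\]

If $v\notin B_j$, then some $v'\in V'$ agrees with $v$ and has the same level-$j$ type as $v$. In particular $\rho_X(v,v')\le D_j$. If also $v\notin M_j$, then $v'$ and $\sigma v$ have the same $S'_j$-type. Their neighborhoods then differ in at most $D_j$ places, and so $\rho_X(v,\sigma v)\le2D_j$.

Thus, in each of the two sums on the left of \eqref{eq:step}, at most $|B_j|+|M_j\cap W|$ terms exceed $2D_j$. Every term is at most $n\le2D_0$. Each sum is therefore at most
\[
2nD_L+4\sum_{j=1}^LD_j\big(|B_j|+|M_j\cap W|\big).
\]
Since $2^jD_j/n=6\log n$ and $L\le\log_2n$, this proves \eqref{eq:step}.
\end{proof}

\section{Approximate Reconstruction: Errors Above \texorpdfstring{$n^{3/2}$}{n\^{}(3/2)}}\label{sec:above}

The algorithm of this section keeps a list of graphs, one of which is close to $G$, and shortens the list in rounds. An \emph{$E$-resampling} of $H$ is a graph on an $n$-element set with adjacency matrix $A'(\pi v,\pi w)$, where $\pi$ is a map into $V'$ that is injective outside a set of at most $E$ points. Such a graph is within distance $nE$ of $H$. It is determined up to isomorphism by the multiset of values of $\pi$, so for a positive integer $E$ there are at most $n^{2E}$ of them.

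\begin{lemma}\label{lem:resample}
Let $r\ge\log n$ and $\Delta\ge\max\{nr,n^{3/2}\}$. Suppose that $U\subseteq V$ and $U'\subseteq V'$ are $r$-typical sets of equal size with $\dist(G[U],H[U'])\le2\Delta$. Then $G$ is within distance $C\Delta\log^5n$ of a $\lceil C\sqrt{nr}\log n\rceil$-resampling of $H$.
\end{lemma}

\begin{proof}
We may assume $\Delta\le n^2$. Let $\varphi:U\to U'$ attain the edit distance, and let $L$ be the largest level with $D_L\ge2C_0\Delta/n$. Then $2^L\le n$, $D_L\ge C_0t_0$ and $nD_L\le C\Delta$.

Let $S$ consist of $2^L$ independent uniform elements of $U$, and put $S'=\varphi(S)$. By \eqref{eq:hit}, a difference of two neighborhoods in $H$ with more than $D_j$ elements has density at least $D_j/2n$ in $U'$. It is missed by $S'_j$ with probability at most $n^{-3}$, so $S'$ is separating with probability $1-o(1)$. Also $\E b_j\le2^j\cdot4\Delta/|U|$. By Markov's inequality we can fix $S$ so that $S'$ is separating and $b_j\le C2^j\Delta\log n/n$ for all $j\le L$. Since $\sqrt{nk_j}\le2^j\Delta\log n/n$, Lemma~\ref{lem:extend} gives an extension $\sigma$ of $\varphi$ with
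\[
|M_j|\le C\big(\sqrt{nr}+2^j\Delta\log n/n\big).
\]

Let $j_0\le L$ be the largest level with $2^{j_0}\Delta/n\le\sqrt{nr}$, and put $M=M_{j_0}\setminus U$. If there is no such level, put $j_0=-1$ and $M=\emptyset$. Then $|M|\le C\sqrt{nr}\log n$. Let $W=V\setminus M$. For $j\le j_0$ we have $|M_j\cap W|=b_j$. Hence $|M_j\cap W|\le C2^j\Delta\log n/n$ at every level, and $\Lambda\le C\Delta\log^3n$.

Let $\pi=\sigma$ on $W$, and for $v\in M$ let $\pi v$ minimize $\rho_W(v,\cdot)$. The resampling defined by $\pi$ differs from $G$ in at most
\[
\err(W,W)+\sum_{v\in M}\rho_W(v,\pi v)+|M|^2
\]
pairs. We have $\err(U,U)\le4\Delta$ and $|M|^2\le C\Delta\log^2n$, so Proposition~\ref{prop:align} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:poly}]
Fix an integer $m$ with $\log^3n\le m\le\sqrt n$.

\emph{The first list.} Draw $\lceil3q^{-2}\log n\rceil$ traces. With probability at least $1-1/n$, every pair of vertices of $G$ survives in one of them. Place each trace on $\{1,\dots,n\}$ by an injection and take the union of the edges. The list $\cL_0$ of all graphs obtained in this way then contains $G$, and $\log|\cL_0|\le C_1n\log^2n$. For a large constant $C_2$, put
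\[
r_0=\frac{C_1n\log^2n}{m},\qquad r_*=\frac{C_2n\log^4n}{m^2},\qquad
r_{i+1}=\sqrt{r_ir_*},\qquad\Delta_i=nr_0\log^{6i}n .
\]
Then $\log n\le r_*\le r_i\le r_0\le mr_*$, $r_0=o(n)$ and $\Delta_i\ge\max\{nr_i,n^{3/2}\}$.

\emph{One round.} Suppose that $|\cL_i|\le e^{mr_i}$ and that some $G_i\in\cL_i$ has $\dist(G,G_i)\le\Delta_i$. Say that a trace \emph{supports $F$ against $F'$} if it is within distance $\Delta_i$ of $F[U]$ for some set $U$ that is $r_i$-typical for $(F,F')$. Draw $m$ new traces. Choose $H_i\in\cL_i$ such that, for each $F'\in\cL_i$, more than half of them support $H_i$ against $F'$.

We claim that $G_i$ is a valid choice with high probability. Identify its vertices with those of $G$ by an optimal bijection. A trace supports $G_i$ against $F'$ whenever its vertex set is typical for $(G_i,F')$. By Lemma~\ref{lem:typical} and a Chernoff bound for the size of the trace, this fails with probability at most $e^{-3r_i}$. So $G_i$ is invalid with probability at most $e^{mr_i}2^me^{-3mr_i/2}\le1/n$.

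If $G_i$ is valid, then some trace supports each of $G_i,H_i$ against the other, and Lemma~\ref{lem:resample} applies to this pair. Let $\cL_{i+1}$ consist of the $E_i$-resamplings of $H_i$, where $E_i=\lceil C\sqrt{nr_i}\log n\rceil$. This list contains a graph within distance $\Delta_{i+1}$ of $G$. By the choice of $C_2$, we have $\log|\cL_{i+1}|\le2E_i\log n\le mr_{i+1}$.

\emph{The output.} For $I=\lceil\log_2\log_2m\rceil$ we have $r_I\le2r_*$. Output $H_I$. We have used $O(m\log\log n)$ traces, and with probability $1-o(1)$,
\[
\dist(G,H_I)\le\Delta_{I+1}+nE_I\le\omega_0n^2/m,\qquad\text{where }\omega_0=\exp\big(C(\log\log n)^2\big).
\]
Take $m=\lceil\omega_0n^2/\Delta\rceil$ and $\omega=\omega_0^2$.
\end{proof}

The lower bound in Theorem~\ref{thm:poly} is proved in Appendix~\ref{app:lower}.

\section{Approximate Reconstruction: Errors Below \texorpdfstring{$n^{3/2}$}{n\^{}(3/2)}}\label{sec:below}

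The upper bound in Theorem~\ref{thm:main} follows from a stability statement for the deletion channel.

\begin{theorem}\label{thm:stable}
There are $c,C>0$ such that the following holds for $\log n\le R\le cn/\log^2n$. If $G$ and $H$ have $n$ vertices and $\TV(\Phi_p(G),\Phi_p(H))\le\exp(-CR\log^2n)$, then
\[
\dist(G,H)\le\frac{Cn^{3/2}\log^6n}{\sqrt R}.
\]
\end{theorem}

We first show that traces control certain products taken over all vertices of the graph, including the deleted ones. We then build a sketch of a histogram whose probabilities are approximately combinations of such products. Proposition~\ref{prop:align} turns agreement of the sketches into a bound on edit distance.

\subsection{From Traces to Product Statistics}

Let $N=2\lfloor qn/8\rfloor$, and let $v_1,\dots,v_N$ be independent uniform vertices of the graph. Their \emph{pattern} $\Pi$ records which pairs $v_i,v_{i'}$ are equal and which are adjacent. Let $L$ be the largest level with $2^L\le N/2$, and put $S=(v_1,\dots,v_{2^L})$.

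\begin{lemma}\label{lem:product}
There are $c,\gamma>0$ with the following property. Let $\varepsilon=\TV(\Phi_p(G),\Phi_p(H))$. Let $F$ be a function of the pattern with $|F|\le1$, and let $z:\{0,1\}^{2^L}\to[0,1]$. Then the expectations of
\[
F(\Pi)\prod_{v}z(\text{$S$-type of }v)
\]
under $G$ and under $H$ differ by at most $2(\varepsilon+e^{-cn})^\gamma$. The product is over all $n$ vertices.
\end{lemma}

\begin{proof}
Let $Y$ contain each vertex independently with probability $q'=q/8$, independently of the $v_i$. Consider the subgraph induced on $\{v_1,\dots,v_N\}\cup Y$, with the $v_i$ and $Y$ marked. It can be generated from a trace: draw the marks on an abstract $n$-element set, and map the marked points into the trace by a uniform injection. This gives the correct law unless the trace has too few vertices, which has probability $e^{-\Omega(n)}$. So the laws of the marked subgraph under $G$ and $H$ are within total variation distance $\varepsilon'=\varepsilon+e^{-cn}$.

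Put $b(v)=1-z(\text{$S$-type of }v)$. For $\zeta\in\mathbb C$, averaging over $Y$ gives
\[
\E\Big[F(\Pi)\prod_v\big(1-\zeta b(v)\big)\Big]=\E\Big[F(\Pi)\prod_{v\in Y}\big(1-\zeta b(v)/q'\big)\Big].
\]
Let $f(\zeta)$ be the difference between these polynomials for $G$ and for $H$. The left side shows that $|f|\le2$ on the disc $|\zeta-1|\le1$. The right side shows that $|f|\le2\varepsilon'$ on the disc $|\zeta-q'|\le q'$. Map the first disc conformally onto the unit disc, sending $q'$ to $0$. The image of the second disc contains a disc about $0$ whose radius depends only on $q$. Hadamard's three-circles theorem now gives $|f(1)|\le2(\varepsilon')^\gamma$ for some $\gamma=\gamma(q)>0$.
\end{proof}

\subsection{Sketching a Histogram}

For histograms $x,y$ on the same set of types, put
\[
h^2(x,y)=\sum_\tau(\sqrt{x_\tau}-\sqrt{y_\tau})^2\le2n .
\]
A \emph{monomial} is a function $x\mapsto\prod_\tau z_\tau^{x_\tau}$ with all $z_\tau\in(0,1]$. The \emph{weight} of a complex linear combination of monomials is the sum of the absolute values of its coefficients. Products of monomials are monomials, so weight is submultiplicative.

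\begin{lemma}\label{lem:sketch}
Let $\log n\le k\le n$, let $\cX$ be a set of at most $e^{2k}$ histograms, and let $\mu\in\cX$. Let $\eta\ge1/n$ and $\beta>0$, let $J$ be a positive integer, and put $T=\lceil300k\rceil$. There are distributions $P(\cdot\mid x)$ on $\{0,1,2,3\}^T$, one for each $x\in\cX$, with the following properties.
\begin{enumerate}
\item[(a)] There is a decoder $a\mapsto\hat x(a)$ such that, if $h^2(x,\mu)\le\beta$ and $a\sim P(\cdot\mid x)$, then with probability at least $1-1/n$,
\[
\|\hat x(a)-x\|_1\le e^3\eta\sqrt n+8\beta .
\]
\item[(b)] There are linear combinations of monomials $\tilde P(a\mid\cdot)$, whose weights sum over $a$ to at most $e2^Tn^{5J}$, such that for all $x\in\cX$,
\[
\sum_a\big|P(a\mid x)-\tilde P(a\mid x)\big|\le2^T\Big(\frac{9eT\,h(x,\mu)}{\eta J}\Big)^J .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Coordinates.} For each of the at most $n$ types with $\mu_\tau\ge1$, let
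\[
u_\tau(x)=\sqrt{\mu_\tau}\,\big(e^{1-x_\tau/\mu_\tau}-1\big).
\]
The exponential keeps $u_\tau$ bounded when $x_\tau$ is much larger than $\mu_\tau$. Since $w\mapsto e^{1-w^2}$ is $3$-Lipschitz,
\begin{equation}\label{eq:upper}
\|u(x)\|_2\le3h(x,\mu).
\end{equation}
If $\mu_\tau\ge1$ and $x_\tau,y_\tau\le4\mu_\tau$, then $|x_\tau-y_\tau|\le e^3\sqrt{\mu_\tau}\,|u_\tau(x)-u_\tau(y)|$. For every other type,
\[
|x_\tau-y_\tau|\le\max\{x_\tau,y_\tau\}\le4\big(\sqrt{\max\{x_\tau,y_\tau\}}-\sqrt{\mu_\tau}\big)^2 .
\]
Summing and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lower}
\|x-y\|_1\le e^3\sqrt n\,\|u(x)-u(y)\|_2+4h^2(x,\mu)+4h^2(y,\mu).
\end{equation}

\emph{The distributions.} Let $g_1,\dots,g_T$ be independent standard Gaussian vectors. Put $\vartheta_s(x)=\langle g_s,u(x)\rangle/\eta$ and
\[
P(a\mid x)=\prod_{s=1}^T\frac{1+\cos(\vartheta_s(x)-a_s\pi/2)}4 .
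\]
The laws of one symbol at angles $\vartheta,\vartheta'$ have total variation distance at least $|e^{i\vartheta}-e^{i\vartheta'}|/4$. Their affinity is therefore at most $1-|e^{i\vartheta}-e^{i\vartheta'}|^2/32$.

Call $x,y$ \emph{far} if $\|u(x)-u(y)\|_2\ge\eta$. For a far pair, $\E|e^{i\vartheta_s(x)}-e^{i\vartheta_s(y)}|^2\ge2-2e^{-1/2}$. So the expected affinity of $P(\cdot\mid x)$ and $P(\cdot\mid y)$ is at most $e^{-T/50}\le e^{-6k}$. Also, a standard Gaussian variable $\xi$ satisfies $\E e^{|\xi|}\le e^2$, so a sum of $T$ independent copies of $|\xi|$ exceeds $3T$ with probability at most $e^{-T}$. By Markov's inequality and union bounds, we can fix the $g_s$ so that
\begin{enumerate}
\item[(i)] the affinities of all far pairs in $\cX$ sum to at most $1/n$;
\item[(ii)] $\sum_s|\vartheta_s(x)|\le3T\|u(x)\|_2/\eta$ for all $x\in\cX$;
\item[(iii)] every entry of every $g_s$ has absolute value at most $n$.
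\end{enumerate}

\emph{Part (a).} Let $\hat x(a)$ maximize $P(a\mid y)$ over those $y\in\cX$ with $h^2(y,\mu)\le\beta$. By (i), it is far from $x$ with probability at most $1/n$. Otherwise \eqref{eq:lower} gives the stated bound.

\emph{Part (b).} Expanding the cosines writes $P(a\mid x)$ as a combination of the functions $e^{iw(x)}$, where $w=\sum_s\epsilon_s\vartheta_s$ and $\epsilon\in\{0,\pm1\}^T$. The coefficients do not depend on $x$. Their absolute values sum to $2^{-T}$ for each $a$, and to $2^T$ in total. Define $\tilde P$ by replacing $e^{iw}$ with $\sum_{d<J}(iw)^d/d!$.

Since $w$ is real, each replacement has error at most $|w|^J/J!\le(e|w|/J)^J$. By (ii) and \eqref{eq:upper}, $|w(x)|\le9T\,h(x,\mu)/\eta$. This proves the error bound. By (iii), $w$ is a combination of monomials of weight at most $(e+1)Tn^3\le n^5$. Its truncated exponential therefore has weight at most $en^{5J}$.
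\end{proof}

\subsection{How Many Traces Suffice?}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We define a random experiment that can be run on either $G$ or $H$. All choices in its definition depend only on the pair $\{G,H\}$.

\emph{The experiment.} Draw $v_1,\dots,v_N$, with pattern $\Pi$ and anchors $S$ as above. Call a level $j$ \emph{coarse} if $k_j\le R$; such levels satisfy $j\le L$. For a coarse level, let $\cX_j$ be the set of histograms of $G$ and of $H$ over all anchor sequences of length $2^j$. Then $|\cX_j|\le2n^{2^j}\le e^{2k_j}$. Let $x_j\in\cX_j$ be the true histogram of the sampled graph for the anchors $S_j$.

Given $S$, the level-$j$ types of the last $N/2$ sampled vertices are independent with law $x_j/n$. Let $\mu_j\in\cX_j$ maximize their likelihood, with ties broken by a fixed rule. It is a function of $\Pi$. The affinity of $x/n$ and $y/n$ is $1-h^2(x,y)/2n$. Hence, with $\lambda=q/20$,
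\begin{equation}\label{eq:local}
\Pr[h^2(x_j,\mu_j)>t]\le\exp(2k_j-\lambda t)\qquad(t>0).
\end{equation}

Put $J=\lceil300R\rceil$ and $Q=C_1R\log^2n$, where $C_1$ is chosen below. For each $\mu\in\cX_j$, apply Lemma~\ref{lem:sketch} with
\[
k=k_j,\qquad T_j=\lceil300k_j\rceil,\qquad\beta_j=3k_j/\lambda,\qquad\eta_j=9e^2T_j\sqrt Q/J ,
\]
and call the resulting functions $P_{j,\mu}$ and $\tilde P_{j,\mu}$. Given the sampled vertices, draw $a_j\sim P_{j,\mu_j}(\cdot\mid x_j)$ independently for the coarse levels. The \emph{observation} is $\mathcal O=(\Pi,(a_j)_j)$.

\emph{The observation has almost the same law under both graphs.} For any event $\mathcal A$,
\begin{equation}\label{eq:event}
\Pr[\mathcal O\in\mathcal A]=\E\sum_{a=(a_j)}\mathbf 1[(\Pi,a)\in\mathcal A]\prod_jP_{j,\mu_j}(a_j\mid x_j).
\end{equation}
Replace each $P$ by $\tilde P$. By Lemma~\ref{lem:sketch}(b), this changes the sum inside the expectation by at most $\prod_j(1+\delta_j)-1$, where
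\[
\delta_j=2^{T_j}\Big(\frac{h(x_j,\mu_j)}{e\sqrt Q}\Big)^J .
\]
If $h^2(x_j,\mu_j)\le Q$ at all coarse levels, then $\delta_j\le2^{301R}e^{-300R}\le1/n$, and the change is $o(1)$. In all cases $\delta_j\le2^{T_j}n^J$, so the change is at most $\exp(C_2R\log^2n)$, with $C_2$ independent of $C_1$. By \eqref{eq:local}, the first case fails with probability at most $(L+1)e^{2R-\lambda Q}$. For large $C_1$, the replacement therefore changes \eqref{eq:event} by $o(1)$, uniformly in $\mathcal A$.

Now split the new expression according to the values of the $\mu_j$, and expand each $\tilde P$ into monomials. A product of monomials in the $x_j$ has the form $\prod_vz(\text{$S$-type of }v)$. We obtain a linear combination of the expectations in Lemma~\ref{lem:product}, where each $F$ is the indicator of a set of patterns. The coefficients are the same for $G$ and $H$, and their absolute values sum to at most
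\[
\prod_j|\cX_j|\,e2^{T_j}n^{5J}\le\exp(C_3R\log^2n).
\]
So the two laws of $\mathcal O$ have total variation distance at most
\[
o(1)+2\exp(C_3R\log^2n)\,(\varepsilon+e^{-cn})^\gamma .
\]
This is $o(1)$ under the hypotheses of the theorem, once its constants are chosen suitably.

\emph{A common observation.} Call an outcome of the experiment \emph{good} if the set of sampled vertices is $(\log n)$-typical, the anchor sequence is separating, and at every coarse level the decoder for $(j,\mu_j)$ has the accuracy stated in Lemma~\ref{lem:sketch}(a). The number of distinct sampled vertices has mean at least $7N/8$. By the bounded differences inequality it exceeds $qn/8$ with probability $1-o(1)$. Lemma~\ref{lem:typical}, Lemma~\ref{lem:sketch}(a), and \eqref{eq:local} with $t=\beta_j$ now show that the outcome is good with probability $1-o(1)$ under either graph. Hence some observation arises both from a good outcome for $G$ and from a good outcome for $H$.

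Fix two such outcomes, with sampled sets $U,U'$ and anchors $S,S'$. Their equal patterns define an isomorphism $\varphi:G[U]\to H[U']$ with $\varphi(S)=S'$, so $b_j=0$ at every level. At a coarse level, the two outcomes have the same decoded histogram. Thus
\[
e_j\le2(e^3\eta_j\sqrt n+8\beta_j)\le Ck_j\sqrt{n/R}\,\log n .
\]
At every other level $k_j>R$, and Lemma~\ref{lem:extend}(b) gives $e_j\le C\sqrt{nk_j}\le Ck_j\sqrt{n/R}$.

Extend $\varphi$ by Lemma~\ref{lem:extend}(a), and apply Proposition~\ref{prop:align} with $W=V$ and $r=\log n$. We have $\err(U,U)=0$, $D_L\le C\log n$ and $D_jk_j=6n\log^2n$. Therefore $\Lambda\le Cn^{3/2}\log^4n/\sqrt R$, and $\dist(G,H)\le C\Lambda\log^2n$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
With the constants of Theorem~\ref{thm:stable}, put $R=C^2n^3\log^{12}n/\Delta^2$. Then $R\ge\log n$. If $R>cn/\log^2n$, then $\kappa\log^{14}n=\Omega(n)$. In that case we draw $\lceil2q^{-n}\rceil$ traces, and with probability at least $2/3$ one of them is $G$.

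Otherwise, put $\varepsilon=\exp(-CR\log^2n)$. For each pair of graphs at distance more than $\Delta$, Theorem~\ref{thm:stable} gives a set of traces whose probabilities under the two graphs differ by more than $\varepsilon$. There are at most $2^{n^2}$ pairs. With probability at least $2/3$, $O(n^2/\varepsilon^2)$ traces estimate the probabilities of all these sets within $\varepsilon/3$. Output any graph that matches all the estimates to this accuracy. The graph $G$ qualifies, and no graph at distance more than $\Delta$ from it does.

One edit changes the maximum cut by at most one, so the output also estimates $\maxcut(G)$ within $\Delta$.
\end{proof}

\subsection{Lower Bound}

We begin with a standard fact about random parity equations. Given sets $f_1,\dots,f_\ell\subseteq\{1,\dots,\nu\}$, call $I\subseteq\{1,\dots,\ell\}$ \emph{even} if every point lies in an even number of the sets $f_i$ with $i\in I$.

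\begin{lemma}\label{lem:xor}
Let $\nu\ge4$, $\ell=6\nu$ and $\alpha_0=10^{-5}$. There are $4$-element sets $f_1,\dots,f_\ell$ and a vector $z^*\in\mathbb F_2^\ell$ such that every nonempty even set has more than $\alpha_0\ell$ elements, and every $y\in\mathbb F_2^\nu$ satisfies at most $3\ell/4$ of the equations $\sum_{a\in f_i}y_a=z^*_i$.
\end{lemma}

\begin{proof}
Choose the $f_i$ independently and uniformly. An even set of size $j$ covers at most $2j$ points. For $1\le j\le\alpha_0\ell$, one exists with probability at most
\[
\binom\ell j\binom\nu{2j}\Big(\frac{2j}\nu\Big)^{4j}\le\Big(\frac{24e^3j}\nu\Big)^j\le4^{-j}.
\]
These bounds sum to less than $1$, so suitable sets exist. For uniform $z^*$, a fixed $y$ satisfies more than $3\ell/4$ equations with probability at most $e^{-\ell/8}<2^{-\nu}$.
\end{proof}

Let $1\le\delta\le s$ be integers with $200\ell s\le n$, and let $d_a$ be the number of indices $i$ with $a\in f_i$. For $z\in\mathbb F_2^\ell$ we build a graph $G_z$ from independent sets, called classes. Joining two classes means adding all edges between them.
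\begin{itemize}
\item For each variable $a$, take classes $Y_{a,0},Y_{a,1}$ of size $s$ and $Z_{a,0},Z_{a,1}$ of size $20d_as$. Join them along the path $Y_{a,0},Z_{a,0},Z_{a,1},Y_{a,1}$.
\item For each $i$ and each $b\in\mathbb F_2^{f_i}$, take a class $X_{i,b}$ and join it to $Y_{a,b_a}$ for all $a\in f_i$. Its size is $s$ if $\sum_ab_a=z_i$, and $s+\delta$ otherwise.
\end{itemize}
The number of vertices used is independent of $z$ and at most $200\ell s$. Add isolated vertices to reach $n$.

\begin{proposition}\label{prop:cut}
$\maxcut(G_0)-\maxcut(G_{z^*})\ge\delta s\ell$.
\end{proposition}

\begin{proof}
Vertices in one class are nonadjacent twins, so some maximum cut splits no class. Suppose that $d_a\ge1$ and that $Y_{a,0},Y_{a,1}$ lie on the same side. Then one of the three joins on their path is uncut, and it has at least $20d_as^2$ edges. Move $Y_{a,1}$ and place $Z_{a,0},Z_{a,1}$ so that all three joins are cut. This loses at most $16d_as^2$ edges to the classes $X_{i,b}$, so it enlarges the cut. We may therefore assume that all these paths are fully cut. Define $y_a$ by requiring that $Y_{a,y_a}$ lie on the left.

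If $b$ differs from $y$ in $j$ positions of $f_i$, the better side for $X_{i,b}$ cuts $s\max\{j,4-j\}$ edges at each of its vertices. The numbers $\max\{j,4-j\}$ sum to $24$ over the eight vectors $b$ with $j$ odd, and to $20$ over the eight with $j$ even. The enlarged classes have odd $j$ exactly when $y$ satisfies equation $i$. Thus $\maxcut(G_z)$ equals a number independent of $z$, plus $4\delta s$ times the largest number of simultaneously satisfiable equations. That number is $\ell$ for $z=0$ and at most $3\ell/4$ for $z=z^*$.
\end{proof}

\begin{proposition}\label{prop:close}
There is $c_0\in(0,1)$ such that $\TV(\Phi_p(G_0),\Phi_p(G_z))\le e^{-\ell}$ for all $z$ whenever $\delta\le c_0\sqrt s$.
\end{proposition}

\begin{proof}
A trace is a function, independent of $z$, of the numbers of vertices retained from each class and from the isolated vertices. Only the counts for the classes $X_{i,b}$ have laws that depend on $z$. Let $P_{z_i}$ be the joint law of the sixteen counts for equation $i$. The binomial law is unimodal with largest atom $O(s^{-1/2})$, so $\TV(\Bin(s',q),\Bin(s'+1,q))\le C/\sqrt s$ for $s'\ge s$. Hence $\xi:=\TV(P_0,P_1)\le16C\delta/\sqrt s$. Choose $c_0$ so that $\xi^{\alpha_0}\le1/(2e)$.

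For $y\in\mathbb F_2^\nu$, put $z^y_i=z_i+\sum_{a\in f_i}y_a$. Adding $y$ to the second index of every class gives an isomorphism from $G_z$ to $G_{z^y}$. So the law of the trace is unchanged if the counts are drawn from the average of $\bigotimes_iP_{z_i^y}$ over $y$. Write $P^\pm=(P_0\pm P_1)/2$, so that $P_b=P^++(-1)^bP^-$. The average equals
\[
\sum_{I\text{ even}}(-1)^{\sum_{i\in I}z_i}\bigotimes_{i\in I}P^-\otimes\bigotimes_{i\notin I}P^+ .
\]
The term $I=\emptyset$ does not depend on $z$. Every other term has $\ell_1$ norm $\xi^{|I|}\le\xi^{\alpha_0\ell}$. The total variation distance is therefore at most $2^\ell\xi^{\alpha_0\ell}\le e^{-\ell}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
For a small constant $c_1>0$, take
\[
\nu=\lfloor c_1\kappa\rfloor,\qquad\ell=6\nu,\qquad s=\lfloor n/(200\ell)\rfloor,\qquad\delta=\lfloor c_0\sqrt s\rfloor .
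\]
We have $\nu\ge4$ if the constant in the hypothesis $\Delta\le cn^{3/2}$ is small enough in terms of $c_1$. Since $\kappa\le n$, a small $c_1$ ensures $\delta\ge1$. Since $\kappa\le n^3/\Delta^2$, there is $c_2>0$, independent of $c_1$, with
\[
\delta s\ell\ge c_2n^{3/2}/\sqrt\ell\ge c_2\Delta/\sqrt{6c_1}>2\Delta .
\]
By Proposition~\ref{prop:cut}, an estimate of the maximum cut within $\Delta$ distinguishes $G_0$ from $G_{z^*}$. So does a reconstruction within distance $\Delta$. By Proposition~\ref{prop:close}, success with probability $2/3$ from $m$ traces requires $me^{-\ell}\ge1/3$. Thus $m\ge e^\ell/3\ge e^{c\kappa}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a fixed retention probability, approximate reconstruction of arbitrary graphs has two regimes. Above edit distance $n^{3/2+o(1)}$, the attainable error is inversely proportional to the number of traces, up to a factor $n^{o(1)}$. Between $n$ and $cn^{3/2}$, it is inversely proportional to the square root of the logarithm of that number, up to polylogarithmic factors in $n$. In the second regime, the exponent needed for the maximum cut alone matches, up to such factors, the exponent needed for the whole graph.

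\medskip\noindent\textbf{Open Problems:}
Our results do not improve the $\exp(\tilde O(n^{1/3}))$ bound of \cite{GGY} for the exact degree sequence. The logarithmic factors in Theorem~\ref{thm:main} and the factor $\omega$ in Theorem~\ref{thm:poly} may be unnecessary, and the window $cn^{3/2}<\Delta<\omega n^{3/2}$ is not resolved. The exponent $\gamma$ in Lemma~\ref{lem:product} deteriorates as $q\to0$, so the sharp dependence on a vanishing $q$ needs another argument. Finally, we do not know how much of the exhaustive search can be avoided.

\appendix

\section{Proof of the Lower Bound in Theorem~\ref{thm:poly}}\label{app:lower}

Put $\ell=\lceil2000\Delta/n\rceil$ and $s=\lfloor n/(6\ell)\rfloor$. Then $\ell\ge\sqrt n$, and $s\ge1$ if the constant in $\Delta\le cn^2$ is small. Let $K$ be an independent set of $\lfloor n/2\rfloor$ vertices. By a random choice, there are subsets $K_1,\dots,K_\ell$ of $K$ such that any two of $K_0=\emptyset,K_1,\dots,K_\ell$ differ in at least $|K|/3$ elements.

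For $z\in\{0,1\}^\ell$, form $G_z$ as follows. For each $i$, add $s+z_i$ vertices with neighborhood $K_i$ and a group of $s+1-z_i$ isolated vertices. Then add a fixed number of further isolated vertices to reach $n$. Let $z$ be uniformly random.

\emph{A reconstruction gives a short list of guesses for $z$.} Suppose that a bijection $\sigma$ from $G_z$ to $\widehat G$ has at most $\Delta$ wrong pairs. Call a vertex \emph{spoiled} if it lies in more than $|K|/20$ wrong pairs. There are at most $100\Delta/n$ spoiled vertices.

Consider the symmetric differences of the sets $K_i$, and for each vertex the set of its wrong partners in $K$. By Hoeffding's inequality, some sequence $S$ of $O(\log n)$ vertices of $K$ estimates the densities in $K$ of all these sets within $1/50$. Assign each vertex of $\widehat G$ to the set $K_i$ whose indicator on $S$ is nearest to its $\sigma(S)$-type. The image of an unspoiled vertex has relative distance at most $0.07$ from the correct indicator and more than $0.24$ from every other. It is therefore assigned correctly.

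The numbers of vertices assigned to $K_1,\dots,K_\ell$ thus determine $z$ in all but $200\Delta/n\le\ell/10$ coordinates. Trying every choice of $S$ and $\sigma(S)$ gives a list of $\exp(O(\log^2n))$ vectors. The list depends only on $\widehat G$, and one of its members is within Hamming distance $\ell/10$ of $z$.

\emph{Few traces give no such list.} For each of $m$ traces, reveal the retained subset of $K$ and the number of vertices retained from each group. This determines the traces. The data for different coordinates of $z$ are independent. The likelihood ratio of $\Bin(s,q)$ to $\Bin(s+1,q)$ at $x$ is $(s+1-x)/((s+1)p)$, so their $\chi^2$ divergence is $q/((s+1)p)$. Hence, if $m\le c's$ for a small constant $c'$, the two possible laws of the data for one coordinate are within total variation distance $1/10$.

Such data can be simulated by an observer who is told each $z_i$ independently with probability $1/10$ and is otherwise told nothing. With probability $1-o(1)$, at least $\ell/2$ coordinates stay hidden from this observer. In that case any given vector is within distance $\ell/10$ of $z$ with conditional probability $e^{-\Omega(\ell)}$. Since $\ell\ge\sqrt n$, a list of $\exp(O(\log^2n))$ vectors succeeds with probability $o(1)$. Therefore $m^*(n,\Delta)>c's\ge cn^2/\Delta$. \qed

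\end{document}
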